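# Necessary and sufficient conditions for finite-time stability of two classes of Lur'e systems with piecewise continuous nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lur'e systems $\dot x=Ax-B\psi(Cx)$ with decentralized, piecewise continuous sector nonlinearities and a globally asymptotically stable origin. Mariano, Postoyan and Zaccarian proved output finite-time stability and state-independent output stability when $CB$ is Lyapunov diagonally stable and every nonlinearity jumps on both sides of the origin. We relax these hypotheses and obtain exact conditions in two settings. In the first, $\Gamma CB+(\Gamma CB)^\top$ is positive semidefinite with the same rank as $B$ and $C$, for some positive diagonal $\Gamma$. The nonlinearities obey a growth dichotomy that allows one-sided jumps, finite sectors and all power laws. The two properties then hold together if and only if two polyhedral conditions are met. In the second setting, the jumps are two-sided and $CB$ is only diagonally semistable. If its principal minors have a bordering property, both properties hold for almost all jump levels. Otherwise, finite-time stability fails for an open set of levels. We apply the results to rotors coupled by friction and to neural networks.

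## 1 Introduction

A nonsmooth feedback can drive the output of a linear plant exactly to zero in finite time. This mechanism underlies sliding mode control [2], sticking under dry friction [3], [4] and exact computation by neural networks [5], [6]. These models often take the Lur'e form, so it is natural to ask which plants and nonlinearities produce this behavior.

The available criteria for Lur'e systems largely rest on Lyapunov diagonal stability. It guarantees sliding modes in [7], and finite-time convergence of neural networks with discontinuous or Hölder activations in [5], [6]. The closest result to ours is due to Mariano, Postoyan and Zaccarian [1, Thms. 2 and 3]. They assume that the origin is globally asymptotically stable, that $CB$ is Lyapunov diagonally stable, and that all nonlinearities have non-zero limits on both sides of the origin. They conclude that the output vanishes in finite time and obeys a local bound depending only on the initial output. The state vanishes in finite time exactly when $C$ is invertible.

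These hypotheses exclude redundant channels, lossless couplings and continuous nonlinearities. They cannot simply be deleted. For instance, continuous sublinear friction stops a scalar oscillator only along exceptional orbits [8], although it stops a first-order system from every initial state, by Osgood's integral criterion [9].

In this work, we keep global asymptotic stability as a standing assumption and determine what should replace the other two hypotheses.

- Under a semidefinite rank condition on $CB$ and a growth dichotomy on the nonlinearities, we characterize state-independent output stability, its conjunction with output finite-time stability, and state finite-time stability (Theorems 1 and 2). The conditions can be checked by linear programming. The results of [1] just recalled are special cases.
- For two-sided jumps and any diagonally semistable $CB$, we give a condition on principal minors that is necessary and sufficient for output finite-time stability at almost all jump levels (Theorem 3). This covers every plant satisfying the infinite-sector passivity inequality of [1] (Corollary 1).

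To our knowledge, these characterizations are new. For sufficiency we use integrals of the nonlinearities as Lyapunov functions, as in [1], [5]. For necessity we show that certain solutions cannot vanish, by an invariant region in the first setting and a volume argument in the second.

Sections 2 and 3 fix the notation and the problem. Sections 4 and 5 treat the two settings. Section 6 contains applications and Section 7 concludes.

## 2 Notation

We write $|\cdot|$ for the Euclidean and spectral norms, $\mathbb B$ for the closed unit ball, and $\operatorname{supp}y:=\{i:y_i\ne0\}$. For index sets $S,T$, the matrix $K_{ST}$ consists of the rows $S$ and columns $T$ of $K$, with $\det K_{\emptyset\emptyset}:=1$. The symbols $C_S$ and $B_S$ denote rows of $C$ and columns of $B$, respectively.

A square matrix $K$ is *diagonally semistable* if $\Gamma K+K^\top\Gamma\ge0$ for some diagonal $\Gamma>0$. It is *Lyapunov diagonally stable* (LDS) if the inequality can be made strict. A scalar function is *piecewise continuous* if it has finite one-sided limits everywhere and finitely many discontinuities in each bounded interval. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. The letter $c$ denotes positive constants, independent of the solution, that may change between occurrences.

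## 3 Problem statement

Consider the system
$$\dot x\in Ax-B\Psi(y),\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $y\in\mathbb R^p$ and $C\neq0$, and set $K:=CB$. Here $\Psi(y):=\prod_i\Psi_i(y_i)$, where
$$\Psi_i(s):=\operatorname{co}\{\psi_i(s^-),\psi_i(s),\psi_i(s^+)\}$$
is the Krasovskii regularization of $\psi_i:\mathbb R\to\mathbb R$.

**Assumption 1.** Each $\psi_i$ is piecewise continuous and satisfies $s\psi_i(s)\ge0$ for all $s\in\mathbb R$.

**Assumption 2.** The origin is globally asymptotically stable (GAS): for some $\beta\in\mathcal{KL}$, all solutions satisfy $|x(t)|\le\beta(|x(0)|,t)$.

Solutions are taken to be maximal, so under Assumption 2 they are defined on $\mathbb R_{\ge0}$. The *levels* of $\psi$ are $\ell_i^+:=\psi_i(0^+)$ and $\ell_i^-:=-\psi_i(0^-)$, collected in $\ell\in\mathbb R^{2p}_{\ge0}$. We fix $\nu>0$ such that every $\psi_i$ is continuous on $[-\nu,\nu]\setminus\{0\}$.

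We study the properties considered in [1].

**Definition 1.** Under Assumption 2, system (1) is:

1. *state-independent output locally asymptotically stable* (SIoLAS) if there are $\delta>0$ and $\beta_\circ\in\mathcal{KL}$ such that $|x(0)|<\delta$ implies $|y(t)|\le\beta_\circ(|y(0)|,t)$ for all $t\ge0$;
2. *output finite-time stable* (OFTS) if every solution has $y(t)=0$ for all large $t$;
3. *state finite-time stable* (SFTS) if every solution has $x(t)=0$ for all large $t$.

Two standard facts are used throughout. First, replacing $\Psi_i$ by $\Psi_i^\circ(s):=\operatorname{co}\{\psi_i(s^-),\psi_i(s^+)\}$ gives an upper semicontinuous inclusion with compact convex values. It has a solution from every initial state [10, Ch. 2.1]. These *Filippov solutions* are solutions to (1).

Second, an absolutely continuous function has zero derivative almost everywhere on each level set. Hence, writing $\dot x=Ax-Bw$ with $w\in\Psi(y)$, we have for almost all $t$
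$$\dot y_i=0\ \text{ if } y_i=0,\qquad \frac{d}{dt}\int_0^{y_i}\psi_i(s)\,ds=w_i\dot y_i. \tag{2}$$

The next lemma reduces SIoLAS to an estimate on bounded time intervals.

**Lemma 1.** Let Assumptions 1 and 2 hold. Suppose that there is $\delta>0$ such that, for all $t_1,\varepsilon>0$, some $\eta>0$ has the following property: solutions with $|x(0)|\le\delta$ and $|y(0)|\le\eta$ satisfy $|y|\le\varepsilon$ on $[0,t_1]$. Then (1) is SIoLAS.

**Proof.** Let $\alpha_0(s)$ be the supremum of $|y(t)|$ over $t\ge0$ and over solutions with $|x(0)|\le\delta$ and $|y(0)|\le s$. Since $|y(t)|\le|C|\beta(\delta,t)$, the function $\alpha_0$ is bounded, nondecreasing, and tends to zero as $s\to0$. Thus $\alpha_0\le\alpha$ for some $\alpha\in\mathcal K$, and $|y(t)|\le(\alpha(|y(0)|)\,|C|\,\beta(\delta,t))^{1/2}$. ∎

## 4 Finite-time stability with general nonlinearities

### 4.1 Definitions and assumptions

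The *branches* of $\psi$ are the $2p$ functions $f_i^\pm(s):=|\psi_i(\pm s)|$, $s>0$. A vector $y$ *activates* $f_i^+$ if $y_i>0$, and $f_i^-$ if $y_i<0$.

**Assumption 3.** The following holds.

(i) For some diagonal $\Gamma>0$, the matrix $\Gamma K+K^\top\Gamma$ is positive semidefinite and has the same rank as $B$ and $C$.

(ii) There are $L\geq 1$ and a continuous, concave, nondecreasing function $\omega$ on $\mathbb R_{\ge0}$, with $\omega(0)=0$, $\omega(s)>0$ for $s>0$ and $\int_0^1 ds/\omega(s)=\infty$, such that, after reducing $\nu$ if needed, each branch $f$ is of one of two types:

- *slow*: $f\le L\omega$ on $(0,\nu]$;
- *fast*: $f(s)/\omega(s)\to\infty$ as $s\to0^+$, $\int_0^\nu ds/f(s)<\infty$, and $f(s)\le Lf(s')$ whenever $0<s\le s'\le\nu$.

Item (i) holds if $K$ is LDS. It also holds if $PB=C^\top$ for some $P=P^\top>0$, even when $K$ is singular.

With $\omega(s)=s$, item (ii) allows any mixture of the following:

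- branches with a positive limit at zero, which are fast;
- branches lying in a finite sector near zero, which are slow;
- nondecreasing branches with $\int_0^\nu ds/f<\infty$, which are fast because $s/f(s)\le\int_0^s d\sigma/f(\sigma)\to0$.

In particular, $s^a$ is fast for $0\le a<1$ and slow for $a\ge1$. The choice $\omega(s)=s\log(1/s)$ near zero also covers all branches $s\log^a(1/s)$.

We associate two polyhedral cones with $\psi$:
$$\mathcal J:=\mathbb R_{\ge0}\prod_{i=1}^p[-\ell_i^-,\ell_i^+],\qquad \mathcal S:=\{y\in\mathbb R^p: y\text{ activates no fast branch}\}.$$
Our conditions are
$$CA\ker C\subseteq K\mathcal J, \tag{C1}$$
$$\operatorname{im}C\cap\mathcal S=\{0\}. \tag{C2}$$
Condition (C1) says that the jumps can cancel the action of the unmeasured states on the output. Condition (C2) says that each non-zero output activates a fast branch. Each amounts to finitely many linear feasibility problems.

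### 4.2 Output and state finite-time stability

We now state the main results of this section, which are proved in Section 4.3.

**Theorem 1.** Suppose that Assumptions 1–3 hold.

(i) System (1) is SIoLAS if and only if (C1) holds.

(ii) It is both OFTS and SIoLAS if and only if (C1) and (C2) hold.

(iii) If, for each $i$, the levels $\ell_i^+,\ell_i^-$ are both positive or both zero, then it is OFTS if and only if (C1) and (C2) hold.

**Theorem 2.** Under Assumptions 1–3, system (1) is SFTS if and only if $\ker C=\{0\}$ and (C2) holds.

When all levels are positive, $\mathcal J=\mathbb R^p$ and $\mathcal S=\{0\}$. For LDS $K$, both conditions are then automatic, and we recover [1, Thms. 2 and 3].

For LDS $K$ and general $\psi$, condition (C2) says that all branches are fast. Condition (C1) says that row $i$ of $K^{-1}CA$ vanishes on $\ker C$ whenever $\ell_i^+\ell_i^-=0$. This identifies exactly which jumps can be dispensed with.

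The restriction in item (iii) cannot be removed.

**Example 1.** Take the plant of [1, Ex. 1],
$$\dot x_1=-x_1-x_2-w,\qquad \dot x_2=x_1-x_2,\qquad y=x_1,$$
but let $\psi(s)=1$ for $s>0$ and $\psi(s)=0$ otherwise. The origin is GAS since $\frac d{dt}|x|^2\le-2|x|^2$. Both (C1) and (C2) fail.

Once $|x|\le1/2$, we have $\dot x_1\le-1/2$ whenever $x_1>0$. Thus $x_1\le0$ from some time on. A non-zero solution cannot remain on $\{x_1=0,\ x_2>0\}$, and it rotates counterclockwise at unit speed in $\{x_1<0\}$. It therefore reaches $\{x_1=0,\ x_2<0\}$, which is attracting from both sides, and stays there. The system is OFTS but not SIoLAS.

**Remark 1.** Some regularity of the branches is also needed. Let $\phi$ be odd and continuous, with $0<\phi(s)\le\sqrt s$ for $s>0$. Let $\phi(s)=\sqrt s$ outside the intervals $[2^{-k},2^{-k}+8^{-k}]$, $k\ge1$, and make the integral of $1/\phi$ over each of them at least one. For $\psi(s):=s+\phi(s)$ we have $\int_0^1ds/\psi\le2+\sum_k4^{-k}$. Hence $\dot x=-\psi(x)$ is SFTS, whereas $\dot x=x-\psi(x)$ is GAS and not SFTS. Without item (ii) of Assumption 3, no criterion independent of $A$, such as Theorem 2, can hold.

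### 4.3 Proofs of Theorems 1 and 2

Concavity gives
$$\min\{1,a\}\,\omega(s)\le\omega(as)\le\max\{1,a\}\,\omega(s),\qquad a,s>0. \tag{3}$$
Replacing $C$ by $\Gamma C$ and $\psi_i(s)$ by $\psi_i(s/\gamma_i)$, where $\Gamma=\operatorname{diag}(\gamma_i)$, thus preserves the solutions, the branch types and all our conditions. We may therefore assume $\Gamma=I_p$.

Let $\Pi$ be the orthogonal projector onto $\operatorname{im}C$. The form $v^\top Kv$ vanishes on $(\operatorname{im}C)^\perp$ and on $\ker B$, so both spaces lie in $\ker(K+K^\top)$. By the rank condition, the three spaces coincide. Hence, for some $\lambda>0$,
$$B=B\Pi,\qquad v^\top Kv\ge\lambda|\Pi v|^2\quad\forall v\in\mathbb R^p. \tag{4}$$

The proofs use one lemma and two propositions. The lemma handles redundant outputs and is related to the bounds on scaled projections in [11].

**Lemma 2.** There is $\chi>0$ such that, if $y\in\operatorname{im}C$ and $v_iy_i\ge0$ for all $i$, then $|v_i|\le\chi|\Pi v|$ for all $i\in\operatorname{supp}y$.

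**Proof.** Fix one vector $\xi\in\operatorname{im}C$ for each of the finitely many sign patterns occurring in $\operatorname{im}C$. For the vector with the pattern of $y$, we have $\sum_i|\xi_i||v_i|=\xi^\top v=\xi^\top\Pi v\le|\xi||\Pi v|$. ∎

Let $\mathcal I(y)$ be the set of indices at which $y$ activates a fast branch, and define
$$U(y):=\sum_{i\in\mathcal I(y)}\int_0^{y_i}\psi_i(s)\,ds,\qquad g(y):=\max_{i\in\mathcal I(y)}|\psi_i(y_i)|,$$
with $\max\emptyset:=0$. Near the origin, $U$ is Lipschitz and nonnegative, and it vanishes exactly on $\mathcal S$. We also set $\Omega(s):=\int_s^1d\sigma/\omega(\sigma)$, so that $\Omega(0^+)=\infty$.

Adapting the controlled invariant subspaces of geometric control [12], we call a subspace $\mathcal V\subseteq\ker C$ *admissible* if $A\mathcal V\subseteq\mathcal V+B\mathcal J$. The subspace $\{0\}$ is admissible, and $\ker C$ is admissible exactly when (C1) holds.

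**Proposition 1.** Let Assumptions 1 and 3 hold, let $\mathcal V$ be admissible, and let $r$ be the distance from $x$ to $\mathcal V$. There are $\mu,c_0,c_1>0$ with the following property. Along any solution, for almost every time at which $|x|\le\mu$, some $q\ge0$ satisfies
$$g(y)\le c_1q,\qquad|\dot r|\le c_1(q+\omega(r)),\qquad\dot U\le-c_0q^2+c_1\omega(r)^2. \tag{5}$$

**Proof.** Let $R$ be the orthogonal projector onto $\mathcal V^\perp$. Then $r=|Rx|$, $C=CR$ and $|y|\le|C|r$. Take $\mu\le\min\{1,\nu/|C|\}$ and a time at which $\dot x=Ax-Bw$ and (2) hold.

Let $w^{\rm s}$ agree with $w$ at the indices where $y$ activates a slow branch, and vanish elsewhere. By (3), $r+|w^{\rm s}|\le c\,\omega(r)$. We construct vectors $v$ and $e$ such that
$$v_i=\psi_i(y_i)\ \text{ on }\mathcal I(y),\qquad v_i=0\ \text{ on }\operatorname{supp}y\setminus\mathcal I(y), \tag{6}$$
$$R\dot x=e-RBv,\qquad|e|\le c\,(\omega(r)+\mu q), \tag{7}$$
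where $q:=|\Pi v|$. By Lemma 2, (6) implies $g(y)\le\chi q$.

*Case 1: $y$ activates a branch with a positive level.* Set $v:=w-w^{\rm s}$ and $e:=RAx-RBw^{\rm s}$. Then (6) holds. The branch in question is fast and is bounded below on $(0,\nu]$ by its level divided by $L$. Hence $q\ge g(y)/\chi\ge c$, so $|RAx|\le c\mu q$ and (7) follows.

*Case 2: $y$ activates no such branch.* In this case $y_id_i\le0$ for all $d\in\mathcal J$ and all $i$. Let $z:=x-Rx\in\mathcal V$, and choose $d^\pm\in\mathcal J$ with $\pm Az-Bd^\pm\in\mathcal V$. Adding these relations gives $K(d^++d^-)=0$. By (4), $\Pi(d^++d^-)=0$, so $y^\top(d^++d^-)=0$. All terms $y_id_i^\pm$ are nonpositive, so they all vanish. Thus $d^+$ is zero on $\operatorname{supp}y$. Since $RAz=RBd^+$, the vectors
$$v:=w-w^{\rm s}-d^+,\qquad e:=RARx-RBw^{\rm s}$$
satisfy (6) and (7).

In both cases, (4) gives $|\dot r|\le|R\dot x|\le|e|+|B|q$. Moreover, $\dot y=Ce-Kv$, so (2), (4) and (6) give
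$$\dot U=v^\top\dot y=(\Pi v)^\top Ce-v^\top Kv\le c\,q\,\omega(r)+c\mu q^2-\lambda q^2.$$
Reducing $\mu$ and applying Young's inequality yields (5). ∎

The next proposition is the main step towards necessity. It shows that fast branches which are initially inactive cannot produce finite-time convergence.

**Proposition 2.** Let Assumptions 1–3 hold and let $\mathcal V$ be admissible. There is $\delta>0$ such that no solution with $|x(0)|\le\delta$, $x(0)\notin\mathcal V$ and $y(0)\in\mathcal S$ ever reaches $\mathcal V$.

**Proof.** By stability, we can choose $\delta$ so that these solutions stay in an arbitrarily small ball on which (5) holds. Let $[0,t^*)$ be the maximal interval on which $r>0$. We write $\omega$ for $\omega(r)$.

On this interval, concavity gives $|\dot\omega|\le\omega|\dot r|/r$ almost everywhere. For either choice $D=r\omega$ or $D=\omega^2$, we thus have $|\dot D|/D\le2|\dot r|/r$. Whenever $U\le r\omega$, it follows from (5) that
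$$D\,\frac d{dt}\frac UD\le\dot U+2\omega|\dot r|\le-\frac{c_0}2q^2+c_2\omega^2, \tag{8}$$
where $c_2$ depends only on $c_0$ and $c_1$.

We first prove that $\theta:=U/(r\omega)$ never exceeds $1/2$. Fix $m>0$, and reduce $\delta$ so that all fast branches satisfy $f(s)\ge m\,\omega(s)$ at the output values under consideration. Suppose that $\theta\in[1/2,1]$ at some time. The largest term of $U$ corresponds to a fast branch $f$ at a point $s=|y_i|\le\kappa r$, where $\kappa:=\max\{1,|C|\}$. We have
$$Lsf(s)\ge\int_0^sf\ge\frac{r\omega(r)}{2p},\qquad f(s)\ge m\,\omega(s)\ge\frac{ms}{\kappa r}\,\omega(r).$$
Multiplying these inequalities gives
$$c_1^2q^2\ge f(s)^2\ge\frac{m}{2pL\kappa}\,\omega(r)^2.$$
For $m$ large enough, the right-hand side of (8) is therefore negative. Thus $\dot\theta<0$ almost everywhere on the set where $\theta\in[1/2,1]$. Since $\theta(0)=0$, we obtain $\theta\le1/2$ on $[0,t^*)$.

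We may now use (8) with $D=\omega^2$ on the whole interval. Together with (5), it gives
$$\frac d{dt}\Big(\frac U{\omega^2}+\Omega(r)\Big)\le-\frac{c_0}2\Big(\frac q\omega\Big)^2+c_2+c_1\Big(\frac q\omega+1\Big)\le c.$$
Hence $\Omega(r(t))\le\Omega(r(0))+ct$. As $\Omega(0^+)=\infty$, we conclude that $t^*=\infty$. ∎

**Proof of Theorem 1.** *Item (i).* Suppose that the system is SIoLAS. A Filippov solution starting at a small $z\in\ker C$ has $y\equiv0$. Thus $CAx(t)\in K\Psi^\circ(0)$ for almost all $t$. This set is compact, so $CAz\in K\Psi^\circ(0)\subseteq K\mathcal J$. Scaling $z$ gives (C1).

Conversely, assume (C1) and apply Proposition 1 with $\mathcal V=\ker C$, for which $r\le c|y|$. Let $h(s):=\int_0^s\omega$ and $E:=U+h(r)$. Along solutions remaining in $\mu\mathbb B$, (5) gives
$$\dot E\le-c_0q^2+c_1\omega(r)q+2c_1\omega(r)^2\le c\,\omega(r)^2.$$
Wherever $E>0$, the function $\rho:=h^{-1}(E)\ge r$ therefore satisfies $\dot\rho\le c\,\omega(\rho)$, that is, $\frac d{dt}\Omega(\rho)\ge-c$. Since $\Omega(0^+)=\infty$, the function $\rho$ cannot leave zero. For the same reason, it tends to zero uniformly on bounded time intervals as $\rho(0)\to0$. Finally, $E(0)\le c|y(0)|$ and $|y|\le|C|\rho$, so Lemma 1 applies.

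*Item (ii).* If the system is OFTS and SIoLAS, then (C1) holds by item (i). Proposition 2 with $\mathcal V=\ker C$ then excludes non-zero vectors in $\operatorname{im}C\cap\mathcal S$.

Conversely, assume (C1) and (C2), and take $\mathcal V=\ker C$. It remains to prove OFTS. The function $y\mapsto\max_{i\in\mathcal I(y)}|y_i|$ is continuous and positively homogeneous. By (C2), it is positive on $\operatorname{im}C\setminus\{0\}$, hence at least $cr$. By (3) and the definition of fast branches, $g(y)/\omega(r)\to\infty$ as $y\to0$ in $\operatorname{im}C\setminus\{0\}$. After reducing $\mu$, (5) yields
$$\dot U\le-c\,g(y)^2\quad\text{for almost all times with }|x|\le\mu. \tag{9}$$

For each fast branch $f$, let $\Phi_f(s):=\int_0^sf$. For small $u>0$, define
$$\tau(u):=\sum_{f\text{ fast}}\int_0^{\Phi_f^{-1}(u/p)}\frac{ds}{f(s)}<\infty,$$
so that
$$\tau'(u)=\frac1p\sum_{f\text{ fast}}f\big(\Phi_f^{-1}(u/p)\big)^{-2}.$$
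If $U>0$, its largest term is at least $U/p$. The corresponding branch satisfies $f(\Phi_f^{-1}(U/p))\le Lg(y)$, whence $\tau'(U)\ge1/(pL^2g(y)^2)$. By (9), $\frac d{dt}\tau(U)\le-c$ while $U>0$.

Every solution eventually remains in $\mu\mathbb B$. Thus $U$ reaches zero in finite time and stays there. By (C2), so does $y$.

*Item (iii).* It suffices to show that OFTS implies (C1). Under the hypothesis of this item, $\mathcal J$ is a subspace. Sums of admissible subspaces are admissible, so there is a largest one, $\mathcal V^*$.

Consider a Filippov solution with $y=0$ on $[t_1,\infty)$, and let $\mathcal V\subseteq\ker C$ be the span of its values on this interval. For almost all $t\ge t_1$, we have $Ax=\dot x+Bw\in\mathcal V+B\mathcal J$. By continuity and linearity, $\mathcal V$ is admissible, so $x(t_1)\in\mathcal V^*$.

Under OFTS, every Filippov solution therefore reaches $\mathcal V^*$. By Proposition 2, this is impossible from small initial states in $\ker C\setminus\mathcal V^*$. Hence $\mathcal V^*=\ker C$, which is (C1). ∎

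**Proof of Theorem 2.** If $\ker C=\{0\}$, then (C1) is trivial, and (C2) implies SFTS by Theorem 1. Conversely, suppose that the system is SFTS. Proposition 2 with $\mathcal V=\{0\}$ shows that no $x\ne0$ satisfies $Cx\in\mathcal S$. This is equivalent to $\ker C=\{0\}$ together with (C2). ∎

## 5 Finite-time stability under diagonal semistability

### 5.1 A condition on principal minors

We now drop Assumption 3 and consider nonlinearities with positive levels. The symmetric part of $\Gamma K$ may have any rank, so some motions may dissipate nothing. The following condition determines whether such motions matter:

> **(C3)** For every $S\subseteq\{1,\dots,p\}$ with $|S|<\operatorname{rank}C$ and $\det K_{SS}\ne0$, there is $j\notin S$ such that $\det K_{S'S'}\neq0$, where $S':=S\cup\{j\}$.

The empty set is included. LDS matrices satisfy (C3), since all their principal minors are positive.

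**Theorem 3.** Let $B$ and $C$ be given.

(i) Suppose that $K$ is diagonally semistable and (C3) holds. There is a finite union $\mathcal E$ of hyperplanes of $\mathbb R^{2p}$ with the following property. For all $A$ and $\psi$ satisfying Assumptions 1 and 2 with $\ell\in\mathbb R^{2p}_{>0}\setminus\mathcal E$, system (1) is OFTS and SIoLAS. It is SFTS if and only if $\ker C=\{0\}$.

(ii) Suppose that (C3) fails, with no further assumption on $K$. There is a nonempty open cone $\mathcal O\subseteq\mathbb R^{2p}_{>0}$ such that, for all $A$ and $\psi$ satisfying Assumptions 1 and 2 with $\ell\in\mathcal O$, system (1) is not OFTS.

The proof is given in Section 5.2. We first draw a consequence for plants satisfying the infinite-sector passivity inequality of [1], namely
$$\begin{bmatrix}PA+A^\top P+\eta I_n&PB-(C+\Gamma CA)^\top\\ B^\top P-(C+\Gamma CA)&-\Gamma K-K^\top\Gamma\end{bmatrix}\le0 \tag{10}$$
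for some $P=P^\top>0$, diagonal $\Gamma>0$ and $\eta>0$.

**Corollary 1.** Suppose that (10) is feasible. Then (C3) holds if and only if, for almost every $\ell\in\mathbb R^{2p}_{>0}$, system (1) is OFTS for every $\psi$ that satisfies Assumption 1 and has levels $\ell$. The same equivalence holds with "OFTS and SIoLAS" in place of "OFTS".

**Proof.** By [1, Thm. 1], inequality (10) and Assumption 1 imply Assumption 2. The lower right block of (10) shows that $K$ is diagonally semistable. Now apply Theorem 3. ∎

The exceptional levels cannot be removed.

**Example 2.** Let $A=-I_3$, $C=I_3$, $\psi_i=\operatorname{sign}$ and
$$B=\begin{bmatrix}1&-1&-1\\-1&1&-1\\1&1&0\end{bmatrix}.$$
Then $B+B^\top\ge0$. The non-zero principal minors correspond to $\emptyset$, $\{1\}$, $\{2\}$, $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$, so (C3) holds. By (2), $W:=\sum_i|x_i|$ satisfies $\dot W=-W-(w_1-w_2)^2$, and the origin is GAS. However, the planar system obtained by setting $x_1=x_2$ and $w_1=w_2$ provides non-zero solutions with $\dot W=-W$. The system is not OFTS.

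### 5.2 Proof of Theorem 3

For item (i), we rescale as in Section 4.3 so that $K+K^\top\ge0$. This does not affect (C3) or the levels. For $T\subseteq\{1,\dots,p\}$, define the subspace
$$N_T:=\{w\in\ker(K+K^\top):(Kw)_i=0\ \ \forall i\notin T\}.$$
It consists of the inputs that dissipate nothing while the channels outside $T$ slide. The idea of testing a Lyapunov function only on inputs compatible with sliding goes back to Utkin [2]. The next lemma shows that (C3) places a nontrivial linear constraint on these inputs.

**Lemma 3.** Suppose that $K+K^\top\ge0$ and (C3) holds. If $T_0$ is the support of a non-zero vector in $\operatorname{im}C$, then the map $w\mapsto w_{T_0}$ from $N_{T_0}$ to $\mathbb R^{T_0}$ is not onto.

**Proof.** Suppose otherwise. Choose a maximal $T\supseteq T_0$ for which $N_T\to\mathbb R^T$ is onto, and let $S$ be its complement.

If $K_{SS}$ were singular, there would be $\xi\neq0$ supported in $S$ with $(K\xi)_S=0$. Then $\xi^\top K\xi=0$, so $\xi\in N_T$. Pick $j$ with $\xi_j\ne0$. Since $N_T\subseteq N_{T\cup\{j\}}$ and $\xi_T=0$, the map $N_{T\cup\{j\}}\to\mathbb R^{T\cup\{j\}}$ would be onto. This contradicts maximality.

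Thus $K_{SS}=C_SB_S$ is invertible, and $C_S$ has rank $|S|$. A non-zero vector of $\operatorname{im}C$ vanishes on $S$, so $|S|<\operatorname{rank}C$.

For each $j\in T$, choose $w\in N_T$ with $w_j=1$ and $w_i=0$ for $i\in T\setminus\{j\}$. Then $w$ is supported in $S':=S\cup\{j\}$, with $(Kw)_S=0$ and $(Kw)_j=w^\top Kw=0$. Hence $K_{S'S'}$ is singular for every $j\notin S$, contradicting (C3). ∎

**Proof of item (i).** For each support $T$ of a non-zero vector in $\operatorname{im}C$, Lemma 3 provides a non-zero $a\in\mathbb R^T$ such that $a^\top w_T=0$ on $N_T$. Let $\mathcal E$ be the union, over these sets $T$ and all sign choices $\sigma\in\{+,-\}^T$, of the hyperplanes
$$\Big\{\ell:\sum_{i\in T}a_i\,\sigma_i\,\ell_i^{\sigma_i}=0\Big\}.$$

Let $\ell\in\mathbb R_{>0}^{2p}\setminus\mathcal E$. We claim that there are $\mu,c_3>0$ such that $w^\top Kw\ge2c_3$ whenever
$$|x|\le\mu,\quad y=Cx\neq0,\quad w\in\Psi(y),\quad(CAx-Kw)_i=0\ \ \forall i\notin\operatorname{supp}y. \tag{11}$$
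Otherwise, there are such pairs with $x^k\to0$ and $(w^k)^\top Kw^k\to0$. Passing to a subsequence, the outputs have a fixed support $T$ and fixed signs $\sigma$, and $w^k\to w$. The limit belongs to $N_T$ and satisfies $w_i=\sigma_i\ell_i^{\sigma_i}$ for $i\in T$. This implies $\ell\in\mathcal E$, a contradiction.

Let $W(y):=\sum_i\int_0^{y_i}\psi_i$. Near zero, $W$ is bounded above and below by positive multiples of $|y|$. By (2), the relations (11) hold at almost every time with $|x|\le\mu$ and $y\neq0$. After reducing $\mu$, we have at these times
$$\dot W=w^\top CAx-w^\top Kw\le-c_3.$$
Also, $\dot W=0$ almost everywhere on the set where $y=0$. Along solutions remaining in $\mu\mathbb B$, it follows that
$$W(y(t))\le\max\{W(y(0))-c_3t,\,0\}.$$
Assumption 2 gives OFTS, and Lemma 1 gives SIoLAS. If $\ker C=\{0\}$, SFTS follows.

Finally, iterating (C3) from the empty set shows that $\operatorname{rank}K=\operatorname{rank}C$, so $\operatorname{im}K=\operatorname{im}C$. With $K^\dagger$ the pseudoinverse, the linear system $\dot z=(A-BK^\dagger CA)z$ therefore leaves $\ker C$ invariant. Its solutions in $\ker C$ solve (1) while they are small, because $0$ is interior to $\Psi(0)$. By Assumption 2, they remain small if they start small enough. Non-zero solutions of a linear system never vanish, so SFTS fails when $\ker C\neq\{0\}$. ∎

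**Proof of item (ii).** We construct a sliding motion whose divergence is constant, and show that it cannot collapse onto $\ker C$.

*Step 1: reduction.* Let $S$ violate (C3), and let $T$ be its complement. Set
$$X:=\ker C_S,\qquad Q:=I_n-B_SK_{SS}^{-1}C_S.$$
Then $\operatorname{im}Q\subseteq X$. Since $|S|<\operatorname{rank}C$, the subspace $\ker C$ is a proper subspace of $X$. For $j\in T$ and $S'=S\cup\{j\}$, Schur's formula gives
$$C_jQB_j=\frac{\det K_{S'S'}}{\det K_{SS}}=0. \tag{12}$$

Let $\mathcal O$ be the set of positive levels such that
$$\|K_{SS}^{-1}K_{ST}\|_\infty\max_{j\in T}\max\{\ell_j^+,\ell_j^-\}<\min_{i\in S}\min\{\ell_i^+,\ell_i^-\},$$
where $\|\cdot\|_\infty$ is the induced maximum norm. If $S=\emptyset$, take $X=\mathbb R^n$, $Q=I_n$ and $\mathcal O=\mathbb R_{>0}^{2p}$.

Fix $\ell\in\mathcal O$ and consider
$$\dot x\in QAx-QB_T\Psi_T^\circ(C_Tx),\qquad x\in X. \tag{13}$$
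For some $\mu\in(0,\nu/|C|)$, all $x\in X\cap\mu\mathbb B$ and $w_T\in\Psi_T^\circ(C_Tx)$ satisfy
$$w_S:=K_{SS}^{-1}(C_SAx-K_{ST}w_T)\in\Psi_S^\circ(0).$$
For this choice, $Ax-Bw=QAx-QB_Tw_T$. Thus solutions to (13) solve (1) while they stay in $\mu\mathbb B$.

Choose $\delta>0$ such that solutions to (1) starting in $\delta\mathbb B$ stay in $(\mu/2)\mathbb B$. Every solution to (13) starting in $X_\delta:=X\cap\delta\mathbb B$ then solves (1) for all times. This remains true if we modify the $\psi_j$ in (13) outside $[-\nu,\nu]$ to make them bounded, which we do.

*Step 2: volume estimate.* Let $\psi_j^k$ be the convolution of $\psi_j$ with a smooth probability density supported in $[-1/k,1/k]$. Define the complete smooth vector field on $X$
$$F_k(x):=QAx-\sum_{j\in T}QB_j\,\psi_j^k(C_jx).$$
By (12), its divergence equals the constant $b:=\operatorname{tr}(QA|_X)$.

We pass to the limit through measures on trajectories, a device borrowed from the theory of nonsmooth flows [13]. Let $\mathsf P_k$ be the law of the trajectory of $F_k$ whose initial state is uniformly distributed on $X_\delta$. By Liouville's formula, for every open $G\subseteq X$ and every $t\ge0$,
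$$\mathsf P_k\big(x(t)\in G\big)\le e^{-bt}\,\frac{\operatorname{vol}G}{\operatorname{vol}X_\delta}. \tag{14}$$

These trajectories are uniformly bounded and uniformly Lipschitz on bounded intervals. They therefore lie in one compact subset of $C(\mathbb R_{\ge0};X)$, with the topology of locally uniform convergence. A subsequence of $\mathsf P_k$ converges weakly to a probability measure $\mathsf P$, which also satisfies (14) because $G$ is open. The subspace $\ker C$ has zero volume in $X$. Hence $\mathsf P$-almost every path satisfies $Cx(t)\neq0$ at all positive integers $t$.

*Step 3: the limit is a solution.* Choose such a path $x$ in the support of $\mathsf P$. Each of its neighborhoods has positive $\mathsf P_k$-measure for large $k$ in the subsequence. Thus $x$ is a locally uniform limit of trajectories $x^k$ of $F_k$ starting in $X_\delta$, along a further subsequence.

The functions $\psi_j^k(C_jx^k(\cdot))$ are uniformly bounded, so we may assume that they converge weakly-$*$ to functions $w_j$. At each $t$, their upper and lower limits lie in the interval $\Psi_j^\circ(C_jx(t))$. By Fatou's lemma, so does $w_j(t)$ for almost all $t$. Passing to the limit in the integral equations shows that $x$ solves (13), and hence (1). Its output is non-zero at every positive integer time, so (1) is not OFTS. ∎

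## 6 Applications

We give one application for each setting. In both, $CB$ need not be LDS.

### 6.1 Rotors coupled by friction

Consider $n\ge2$ rotors joined by friction couplings along the edges of a connected graph. With $H\in\mathbb R^{p\times n}$ the edge-vertex incidence matrix, their velocities obey
$$M\dot x\in-Dx-H^\top\Psi(Hx).$$
The positive diagonal matrices $M$ and $D$ contain the inertias and the bearing damping, and $y=Hx$ is the vector of slip velocities. Let $\psi_i(s)=k_i|s|^{a_i}\operatorname{sign}(s)$ with $k_i>0$ and $a_i\ge0$. We call an edge *dry* if $a_i=0$.

The kinetic energy shows that the origin is GAS. The matrix $K=HM^{-1}H^\top$ is singular whenever the graph has a cycle, but Assumption 3 holds with $\Gamma=I_p$ and $\omega(s)=s$. By item (iii) of Theorem 1, **all slips vanish in finite time, along every solution, if and only if**:

1. the edges with $a_i<1$ connect all the rotors; and
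2. the ratio of total damping to total inertia is the same for all connected components of the graph of dry edges, counting isolated rotors as components.

Indeed, $Hx\in\mathcal S$ exactly when $x$ is constant across each edge with $a_i<1$, so the first condition is (C2). Next, $\ker C$ is spanned by the all-ones vector $\mathbf 1$. Thus (C1) means that $(D-bM)\mathbf 1\in H^\top\mathcal J$ for some $b\in\mathbb R$. The space $H^\top\mathcal J$ consists of the vectors that sum to zero on each dry component, which gives the second condition.

### 6.2 Neural networks with semistable interconnections

As in [5] and [1], let $A$ be diagonal and negative definite, let $C=I_n$, and let the $\psi_i$ be nondecreasing and satisfy Assumption 1 with positive levels. Those works take $B$ to be LDS. We only require $\Gamma B+B^\top\Gamma\ge0$.

The function $W(x):=\sum_i\gamma_i\int_0^{x_i}\psi_i$ is positive definite and radially unbounded. By (2) and monotonicity,
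$$\dot W\le-c\sum_i\gamma_ix_i\psi_i(x_i)\le-cW,$$
so the origin is GAS. By Theorem 3, these networks are SFTS for almost all levels if and only if $B$ satisfies (C3).

For example, let $B_{11}=1$ and $B_{i+1,i}=-B_{i,i+1}=1$ for $1\le i<n$, with all other entries zero. Then $B+B^\top$ is positive semidefinite of rank one. The principal minor of a set $S$ is the product of the minors of its maximal runs of consecutive indices, and all leading principal minors equal one. Adding the smallest missing index therefore keeps a non-zero minor non-zero, and (C3) holds. For almost all levels, self-inhibition through the activation of a single neuron thus brings the whole chain to rest in finite time, whatever its length.

## 7 Conclusion

For GAS Lur'e systems, we have replaced the sufficient conditions of [1] by exact ones in two settings. Under a semidefinite rank condition and a growth dichotomy, two polyhedral conditions characterize the conjunction of output finite-time stability and state-independent output stability. For two-sided jumps and diagonally semistable $CB$, a condition on principal minors characterizes finite-time stability at almost all levels.

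Several cases remain open. We have not classified the exceptional levels in Theorem 3, or the levels outside $\mathcal O$ when (C3) fails. We have not characterized OFTS alone in the presence of one-sided jumps. Finally, we do not know whether item (i) of Theorem 3 remains true for almost all levels without diagonal semistability.
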